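# Credal Networks with Coupled Rows under Sequential Maximum Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz showed that the sequential maximum entropy model of a credal network can be computed by small local entropy maximizations, provided that no constraint links two rows of a conditional probability table. We determine exactly how far this result extends when linear constraints between rows are admitted. Locality holds for a language of such constraints iff each of its relations is closed under one binary operation, the entropic meet. We describe all closed relations explicitly. We then prove a complexity dichotomy. For closed languages, the model can be computed to any precision in polynomial time. For every other language, it is #P-hard even to tell whether a given event has probability near 0 or near 1. Finally, we prove a matching upper bound for arbitrary linear constraints, which gives a polynomial-time algorithm on all graphs of bounded treewidth.

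## 1 INTRODUCTION

A credal network describes a set of Bayesian networks over a common directed acyclic graph. An agent who wants to work with one of them needs a selection principle. Building on an idea of Hunter [8], Lukasiewicz [12] proposed *sequential maximum entropy*: the variables are added one at a time, and the entropy is maximized at each step while the earlier marginal is held fixed. His main theorem [12, Theorem 4.5] says that this amounts to choosing each row of each conditional probability table by its own small entropy maximization.

That theorem concerns *separately specified* networks, in which every constraint mentions a single row. Much expert knowledge, however, compares rows. An expert may say that an alarm is at least as likely with a burglary as without one, or that it is more likely by at least 0.2. Qualitative influences and additive synergies [18] are of this kind. They lead to *extensively specified* credal networks, which are discussed by Cozman et al. [5]. See [13] for a survey of credal networks and of the complexity of computing probability bounds in them.

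Maximum entropy completions of causal networks have also been studied by Williamson [19] and by Schramm and Fronhöfer [16]. Sun et al. [17] maximize conditional entropies along a causal order. Janzing [9] gives a justification of their rule, and observes that constraints on the joint distribution can make it order-dependent or infeasible. We know of no earlier result that says which constraints keep the rule local, or what it costs to compute when they do not.

Our answer to both questions rests on one operation. For two distributions $x$ and $y$, let $x\sqcap y$ be the point of greatest entropy on the segment between them. Every convex constraint on a single row is preserved by $\sqcap$, and this turns out to be the only property that locality needs. Any constraint that is not preserved by $\sqcap$ lets a selected table react to the probability of an earlier event. This reaction can be amplified until it solves counting problems.

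In detail, we obtain the following results:

- We show that the locality theorem of [12] extends to a constraint language iff the language is closed under $\sqcap$ (Theorem 3.2). The original theorem is the case of the empty language.
- We give an explicit and decidable description of all closed relations (Theorem 3.3).
- We show that for arbitrary linear constraints on the tables, $b$ bits of the model can be computed in polynomial time with one marginal computation per variable (Theorem 4.1).
- We show that every language is either closed and solvable in polynomial time on all graphs, or #P-hard even at constant precision (Theorem 4.3 and Corollary 4.4).

The last result does not follow from the hardness of exact inference [14], since in an ordinary Bayesian network unconditional probabilities are easily approximated to constant precision by sampling.

Several of our tools have precedents. Classifying constraints by closure operations is standard in constraint satisfaction [10]; see [2] for feasibility under the ternary median. Polyhedra with least elements are due to Cottle and Veinott [4], and sets on which many convex objectives share an optimum are studied in [15]. Our stability lemma adapts the proximity arguments of [3, 7]. The use of a weak nonlinearity to magnify an exponentially small gap appears in the work of Abrams and Lloyd on quantum computation [1].

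Section 2 fixes the notation. Section 3 treats locality, and Section 4 treats complexity. Section 5 classifies some familiar constraints, and Section 6 concludes. Complete proofs are in Appendices A and B.

## 2 TECHNICAL PRELIMINARIES

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the $\ell_1$-norm. We write $\Delta_d$ for the set of distributions on $d$ values. The entropy is $H(x)=\sum_h\eta(x_h)$, where $\eta(t)=-t\log t$.

### 2.1 CREDAL NETWORKS

Let $D$ be a directed acyclic graph over variables $X_1,\dots,X_n$, numbered consistently with its arrows. Let $X_i$ have $d_i$ values. A *table* for $X_i$ is a tuple $q=(q_u)_u$ with one *row* $q_u\in\Delta_{d_i}$ for each instantiation $u$ of the parents of $X_i$.

A *credal network* $(D,K)$ assigns to each $X_i$ a nonempty compact convex set $K_i$ of tables. We write $Pr_D[K]$ for the set of joint distributions that are products of tables $q^i\in K_i$. The network is *separately specified* iff each $K_i$ is a Cartesian product of sets of rows. It is *rational* iff each $K_i$ is given by a finite list of rational linear inequalities. Its *size* is then the length of these lists plus the number of table entries.

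### 2.2 SEQUENTIAL MAXIMUM ENTROPY MODELS

Let $Pr_0$ be the trivial distribution. For $i\ge1$, let $Pr_i$ have the greatest entropy among all distributions $P$ over $X_1,\dots,X_i$ such that:

- the marginal of $P$ on $X_1,\dots,X_{i-1}$ is $Pr_{i-1}$;
- some $q\in K_i$ satisfies $P(u,X_i=h)=P(u)\,q_{u,h}$ for all parent instantiations $u$ and values $h$.

These distributions form a nonempty compact convex set, so $Pr_i$ is unique. The *sequential ME-model* is $Pr^{seq}_{ME}[K]=Pr_n$. No independence is imposed in this definition. For separately specified networks it is the definition of [12].

For a distribution $w$ over the parent instantiations, put
$$F_w(q)=\sum_u w_uH(q_u).$$
A table is *$w$-optimal* in $K_i$ iff it maximizes $F_w$ over $K_i$. It is unique when $w$ is positive.

### 2.3 CONSTRAINT LANGUAGES

A *relation* is a nonempty rational polytope $R\subseteq\Delta_d^k$, for some $d\ge2$ and $k\ge1$. A *language* $\Gamma$ is any set of relations. A *$\Gamma$-network* is a rational credal network in which each $K_i$ is defined by constraints of two forms:

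- $q_u\in C$, where $C$ is any rational polytope;
- $(q_{u_1},\dots,q_{u_k})\in R$, where $R\in\Gamma$.

Thus the single-row constraints of [12] are always available, and $\Gamma$ says how rows may be coupled.

The *entropic meet* $x\sqcap y$ of $x,y\in\Delta_d$ is the maximizer of $H$ on the segment $[x,y]$. By uniqueness and compactness, it is continuous in $(x,y)$. On tuples of rows it acts row by row. A set of tuples is *meet-closed* iff it contains $x\sqcap y$ whenever it contains $x$ and $y$. A language is meet-closed iff all its relations are.

## 3 LOCALITY

This section identifies the languages for which each table can be selected without looking at the rest of the network.

### 3.1 LOCAL ENTROPY MAXIMIZATION

Our starting point is a consequence of the chain rule. It identifies the principle of [12] with the stepwise maximization of conditional entropies used in [17, 9], and we do not claim it as new.

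**Theorem 3.1** *Let $(D,K)$ be a credal network, and let $w$ be the distribution of the parents of $X_i$ under $Pr_{i-1}$. Then $Pr_i=Pr_{i-1}\cdot q$ for every $w$-optimal $q\in K_i$. Hence $Pr^{seq}_{ME}[K]\in Pr_D[K]$. Every ordering consistent with $D$ gives the same model.*

The weights $w$ depend on all ancestors of $X_i$. The next theorem says when they can be ignored. Let $q^\star(K_i)$ be the table whose row $u$ maximizes $H$ over the projection $\{q_u\mid q\in K_i\}$.

**Theorem 3.2** *For every language $\Gamma$, the following are equivalent:*

*(a) $\Gamma$ is meet-closed.*

*(b) In every $\Gamma$-network, $q^\star(K_i)\in K_i$ for all $i$, and $Pr^{seq}_{ME}[K]$ is the product of the tables $q^\star(K_i)$.*

*(c) There is a map $\varphi$ from sets of tables to tables such that, in every $\Gamma$-network, $Pr^{seq}_{ME}[K]$ is the product of the tables $\varphi(K_i)$.*

*The conclusion of (b) also holds in every credal network, rational or not, whose sets $K_i$ are meet-closed.*

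Products of convex sets are meet-closed, so this contains [12, Theorem 4.5]. By (c), no other local rule can cover a further language.

### 3.2 MEET-CLOSED RELATIONS

We next turn meet-closure into a condition on the affine hull and the facets of a relation $R\subseteq\Delta_d^k$.

Let $L$ be the span of all $x-y$ with $x,y\in R$. For a tuple $v$ and a set $S$ of rows, let $v_S$ agree with $v$ on $S$ and be zero elsewhere. Call $S$ a *separator* iff $v_S\in L$ for all $v\in L$. Separators are closed under complement and intersection. The minimal nonempty ones, called *blocks*, therefore partition the rows.

For a block $B$, put $L_B=\{v_B\mid v\in L\}$ and $R_B=\{q_B\mid q\in R\}$. The block is *thin* iff $\dim L_B=1$, and *wide* iff $\dim L_B\ge2$. The remaining blocks are the single rows that are constant on $R$. Our first condition says that the rows of a block move together.

**(C1)** For every thin or wide block $B$ and every $j\in B$, the map $q_B\mapsto q_j$ is injective on $R_B$. If $B$ is thin, then all functions $H(q_j)$ with $j\in B$ have the same maximizer $m_B$ in $R_B$. If $B$ is wide, then for all $j,l\in B$ there are constants $\rho>0$ and $\sigma$ with $H(q_l)=\rho H(q_j)+\sigma$ on $R_B$.

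Assume (C1), and consider a facet of $R$ defined by $a(q)\le a_0$, with $a$ linear. A wide block $B$ *pushes* at a point $q$ of this facet iff $a$ does not vanish on $L_B$. A thin block $B$ pushes at $q$ iff $a(m_B-q_B)>0$.

**(C2)** For every facet, at most one block pushes at each of its points.

**Theorem 3.3** *A relation is meet-closed iff it satisfies (C1) and (C2). This property is decidable.*

For variables with three or more values, the criterion is very restrictive.

**Corollary 3.4** *Let $d\ge3$. A relation of full dimension in $\Delta_d^k$ is meet-closed iff it is a Cartesian product of sets of rows.*

## 4 COMPLEXITY

The sequential ME-model may be irrational, so we study the following problem.

**SEQ-ME:** Given a rational credal network $(D,K)$ and a positive integer $b$ in unary, compute rational tables $\tilde q^i\in K_i$ whose product $Q$ satisfies $\|Q-Pr^{seq}_{ME}[K]\|\le2^{-b}$.

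### 4.1 UPPER BOUNDS

Theorem 3.1 suggests computing the tables in order. The difficulty is that an error in one table changes the weights at later ones. Since weights may be arbitrarily small, strong concavity alone loses a root at each step, and so asks for exponentially many bits. Lemma B.1 shows that an error $\delta$ in fact causes an error of order only $\delta\log(1/\delta)$. This gives the following result.

**Theorem 4.1** *SEQ-ME can be solved in polynomial time with $n$ oracle calls. The $i$-th call asks for the distribution of the parents of $X_i$ in a Bayesian network with rational tables on the subgraph of $D$ induced by $X_1,\dots,X_{i-1}$. If all $K_i$ are meet-closed, no calls are needed.*

Such marginals can be computed with a #P oracle. They can be computed in polynomial time when the moral graph has bounded treewidth [11].

**Corollary 4.2** *SEQ-ME is in $\mathrm{FP}^{\#\mathrm P}$. It is solvable in polynomial time on every class of graphs whose moral graphs have bounded treewidth.*

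### 4.2 LOWER BOUNDS

A single relation that is not meet-closed already gives the model the full power of the oracle.

**Theorem 4.3** *Let $R$ be a relation that is not meet-closed, and let $\mathcal A\in\mathrm P^{\#\mathrm P}$. From a string $z$ and a unary integer $s$, one can construct in polynomial time an $\{R\}$-network with a binary variable $O$ such that*
$$Pr^{seq}_{ME}[K](O=1)\ \begin{cases}\ge1-2^{-s}&\text{if }z\in\mathcal A,\\ \le2^{-s}&\text{if }z\notin\mathcal A.\end{cases}$$
*Every variable has at most three parents, and the sets $K_i$ come from a finite list that depends only on $R$.*

Together, the two bounds classify all languages.

**Corollary 4.4** *Let $\Gamma$ be a language.*

*(a) If $\Gamma$ is meet-closed, then SEQ-ME for $\Gamma$-networks is solvable in polynomial time.*

*(b) Otherwise, it is equivalent to #P under polynomial-time Turing reductions, even for a fixed $b$ that depends only on $\Gamma$. Moreover, the promise problem of distinguishing $Pr^{seq}_{ME}[K](O=1)\ge2/3$ from $Pr^{seq}_{ME}[K](O=1)\le1/3$ is $\mathrm P^{\#\mathrm P}$-complete.*

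In case (b), Theorem 4.3 also rules out polynomial-time sampling from the model within total variation distance $1/3$, unless $\mathrm{BPP}=\mathrm P^{\#\mathrm P}$.

## 5 EXAMPLES

We now apply the criterion to some common assessments. A row of a binary variable is identified with its probability of the value 1.

**Example 5.1** Consider one inequality $a_1s+a_2t\le a_0$ between two binary rows, and suppose that $(\frac12,\frac12)$ satisfies it. Both rows are thin blocks with maximizer $\frac12$. Where the inequality is tight, we have $a_1(\frac12-s)+a_2(\frac12-t)\le0$, so at most one row pushes. All other facets involve a single row. Hence the relation is meet-closed.

This covers qualitative influences $s\le t$, bounds $t-s\le\varepsilon$ with $\varepsilon\ge0$, and relative risk bounds $t\le\rho s$ with $\rho\ge1$. For instance, let $s\in[0.6,0.9]$, $t\in[0.3,0.8]$, and $s\le t$. Both projections are $[0.6,0.8]$. So the table $(0.6,0.6)$ is optimal whatever the rest of the network may be.

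**Example 5.2** Now require a margin, $t\ge s+\varepsilon$ with rational $0<\varepsilon<1$. Both rows push at the point $(\frac{1-\varepsilon}2,\frac{1+\varepsilon}2)$. For $\varepsilon=0.2$, the failure can be seen directly from
$$(0.5,\,0.7)\sqcap(0.3,\,0.5)=(0.5,\,0.5).$$
So every fixed margin of this kind makes the problem #P-hard. The same holds for the additive synergy $s_{01}+s_{10}\le s_{00}+s_{11}$, where the rows $01$ and $10$ both push at $(\frac14,\frac14,\frac14,\frac14)$.

**Example 5.3** Let $d\ge3$. The constraint that one row equals another, possibly after a fixed permutation of the values, has a single wide block with $\rho=1$. It is therefore meet-closed. A qualitative influence now means stochastic dominance between two rows. This relation has full dimension and is not a product. By Corollaries 3.4 and 4.4, it makes the problem #P-hard, in contrast to the binary case.

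## 6 SUMMARY AND OUTLOOK

We extended the local computation of sequential ME-models from separately specified networks to all meet-closed ones, and described the meet-closed relations explicitly. No further language admits a local rule, and every further language makes even a coarse approximation #P-hard. On graphs of bounded treewidth, all linear constraints on the tables remain tractable.

Our lower bounds restrict single rows to segments. For binary variables these are just intervals. For larger domains, we leave open the classification when single rows may carry only interval constraints. It would also be interesting to classify constraints that link the tables of different variables, where the ordering problems of [9] can arise.

## APPENDIX A: PROOFS FOR SECTION 3

**Proof of Theorem 3.1.** Let $P$ be a candidate for $Pr_i$, with table $q\in K_i$. Then
$$H(P)=H(Pr_{i-1})+H_P(X_i\mid X_1,\dots,X_{i-1})\le H(Pr_{i-1})+F_w(q).$$
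Equality holds for the candidate $Pr_{i-1}\cdot q$. This proves the first claim.

So the model is a product of tables $q^i\in K_i$, each of which is optimal for the model's own marginal on the parents of $X_i$. In any other consistent ordering, the product of an initial segment of these tables is a marginal of the model. By induction and the first claim, that ordering produces exactly these marginals. $\square$

**Lemma A.1** *Let $R\subseteq\Delta_d^k$ be a relation that is not meet-closed. There are rational $x,y\in R$ such that the $w$-optimal table $q(w)$ of*
$$K_R=R\cap\prod_{j=1}^k[x_j,y_j]$$
*is not the same for all positive rational distributions $w$.*

**Proof.** Rational points are dense in the closed set $R$, and $\sqcap$ is continuous. So there are rational $x,y\in R$ with $x\sqcap y\notin R$. Since $[x,y]\subseteq K_R$, the projection of $K_R$ to row $j$ is $[x_j,y_j]$. Suppose one $q\in K_R$ were optimal for all positive rational $w$. By continuity, it would be optimal for every unit vector $w$. Then $q=x\sqcap y$, a contradiction. $\square$

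**Proof of Theorem 3.2.** (a)⇒(b). Each defining constraint of $K_i$ is preserved by $\sqcap$, so $K_i$ is meet-closed. We use only this property. Let $q$ maximize $\sum_uH(q_u)$ over $K_i$, and let $r\in K_i$. Every row of $q\sqcap r\in K_i$ has at least the entropy of the same row of $q$. By maximality, equality holds in every row. Hence
$$H(q_u)=H(q_u\sqcap r_u)\ge H(r_u)\quad\text{for all }u.$$
Thus $q=q^\star(K_i)$, and $q$ is $w$-optimal for every $w$. Now apply Theorem 3.1.

(b)⇒(c). Take $\varphi=q^\star$.

(c)⇒(a). Suppose $R\in\Gamma$ is not meet-closed. Consider the network $W\to X$, where $W$ has a positive rational distribution $w$ and $X$ has the set $K_R$. Theorem 3.1 forces $\varphi(K_R)=q(w)$ for all such $w$. This contradicts Lemma A.1. $\square$

**Proof of Theorem 3.3.** Let $j\in B$, and let $q_B$ lie in the relative interior of $R_B$. Each entry of $q_j$ is then either positive or zero throughout $R$. So the derivative of $H$ at $q_j$ in direction $v_j$ is a linear functional of $v\in L$. We denote it by $\lambda_j^q(v)$.

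Suppose that $q$ and $q+\varepsilon v$ lie in $R$ for small $\varepsilon>0$, and that $\lambda_j^q(v)$ is defined and nonzero whenever $v_j\ne0$. Let $S$ be the set of rows where it is positive. Then, for small $\varepsilon>0$,
$$q\sqcap(q+\varepsilon v)=q+\varepsilon v_S.\tag{1}$$

*Necessity of (C1).* Let $R$ be meet-closed, and let $B$ be thin or wide. Let $V$ be the set of relative interior points $q$ of $R$ with $\lambda_j^q\neq0$ for all $j\in B$. The functional $\lambda_j^q$ vanishes for at most one value of the nonconstant row $q_j$. So $V$ is dense in $R$.

We claim that for $q\in V$, the functionals $\lambda_j^q$ with $j\in B$ are positive multiples of each other. Otherwise, there is a nonempty open subset of $L_B$ on which they all have constant nonzero signs, and both signs occur. By (1), $v_S\in L$ on this subset, for one nonempty $S\subsetneq B$. By linearity, $v_S\in L$ for all $v\in L_B$, and hence for all $v\in L$. This contradicts the minimality of $B$.

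Let $v\in L_B$ satisfy $v_j=0$ for some $j\in B$. By the claim and continuity, $\lambda_l^q(v)=0$ for all $l\in B$ and all relative interior points $q$. Strict concavity of $H$ gives $v=0$. This proves injectivity.

If $B$ is thin, its rows have the same maximizer. Indeed, between two different maximizers, two of the derivatives would have opposite signs.

Now let $B$ be wide and $j,l\in B$. Regard $F=H(q_j)$ and $G=H(q_l)$ as functions on the relative interior of $R_B$. The claim gives $dF\wedge dG=0$. Choose representatives $\ell_1,\dots,\ell_r$ of the nonconstant entries of $q_j$ and $q_l$, up to positive multiples. These are positive, pairwise nonproportional affine functions. Since each row sums to 1, differentiation gives
$$-dF=\sum_c\alpha_c\log\ell_c\,d\ell_c+\xi,\qquad -dG=\sum_c\beta_c\log\ell_c\,d\ell_c+\zeta.$$
Here $\xi$ and $\zeta$ are constant covectors, $\alpha_c,\beta_c\ge0$, and $(\alpha_c,\beta_c)\ne(0,0)$.

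The functions $\log\ell_c$ are algebraically independent over $\mathbb R$. To see this, restrict them to a generic line, on which the $\ell_c$ have distinct zeros, and continue analytically around these zeros. This adds arbitrary integer multiples of $2\pi\mathrm i$ to the logarithms, independently of each other. A polynomial relation would thus vanish on a translate of $(2\pi\mathrm i\mathbb Z)^r$, and so be zero.

We may therefore compare coefficients in $dF\wedge dG=0$. For all $c$ and $c'$,
$$(\alpha_c\beta_{c'}-\alpha_{c'}\beta_c)\,d\ell_c\wedge d\ell_{c'}=0,\qquad d\ell_c\wedge(\alpha_c\zeta-\beta_c\xi)=0.$$
By injectivity, the $d\ell_c$ span a space of dimension at least 2. So the graph that joins nonparallel pairs of them is connected, and all pairs $(\alpha_c,\beta_c)$ are proportional. Neither $\alpha$ nor $\beta$ is zero. Hence $\beta=\rho\alpha$ with $\rho>0$, and all $\alpha_c>0$. Then $\zeta-\rho\xi$ is parallel to every $d\ell_c$, so it is zero. Thus $dG=\rho\,dF$, which completes (C1).

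*Necessity of (C2).* Suppose that two blocks $B\ne B'$ push at a point of the facet $\Phi$ given by $a(q)\le a_0$. Then both push on a nonempty open subset $U$ of the relative interior of $\Phi$. The functional $a$ vanishes on neither $L_B$ nor $L_{B'}$. So any small move in one block can be compensated within $\Phi$ by a move in the other. Hence $q_B$ and $q_{B'}$ are relative interior points of $R_B$ and $R_{B'}$ for all $q\in U$.

For $q$ in a dense open subset of $U$, there is $v\in L_B$ with $a(v)=1$ and $\lambda_j^q(v)>0$ for all $j\in B$:

- If $B$ is thin, take a positive multiple of $m_B-q_B$.
- If $B$ is wide, fix a nonzero $g\in L_B$ with $a(g)=0$. By strict concavity, $\lambda_j^q(g)$ vanishes at most once on each line of $\Phi$ with direction $g$. Where it is nonzero, take any vector of $L_B$ with $a$-value 1, and add a suitable multiple of $g$. By (C1), the sign is the same for all $j\in B$.

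Choose $q$ that admits both such a $v$ for $B$ and such a $v'$ for $B'$. Then $q+\varepsilon(v-v')\in\Phi$ for small $\varepsilon>0$. By (1), $q+\varepsilon v\in R$. But $a(q+\varepsilon v)=a_0+\varepsilon$, a contradiction.

*Sufficiency.* Assume (C1) and (C2), and that $R$ is not a single point. By continuity, it suffices to show $x\sqcap y\in R$ for relative interior points $x,y$ that differ in every thin or wide block. Take one parameter $t_B\in[0,1]$ for each such block, and put
$$q(t)=x+\sum_Bt_B(y_B-x_B).$$
This point lies in the affine hull of $R$. By (C1), $x\sqcap y=q(t^*)$ for some $t^*$ in the unit cube. Define
$$\Theta=\{t-t^*\mid t\text{ in the unit cube},\ q(t)\in R\}.$$
The diagonal of the cube is mapped into the relative interior of $R$. So $\Theta$ is a polytope of full dimension, and each coordinate vanishes somewhere on $\Theta$. We must show that $0\in\Theta$.

Consider a facet $c\cdot\theta\le c_0$ of $\Theta$ and a point $\theta=t-t^*$ on it. We claim that $c_B\theta_B<0$ for at most one $B$. This is clear for facets of the cube. Every other facet comes from a facet of $R$, with $c_B=a(y_B-x_B)$. If $c_B\theta_B<0$, then $B$ pushes at $q(t)$. For wide $B$, this is because $c_B\ne0$. For thin $B$, it is because $t_B^*$ is the point of $[0,1]$ nearest to the parameter of $m_B$, so that both lie on the same side of $t_B$. The claim now follows from (C2).

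A *piece* is the intersection of $\Theta$ with the closure of an open orthant that meets $\Theta$. The pieces have full dimension and cover $\Theta$. Fix a piece, and change signs so that its orthant is the positive one. Each of its facets either lies in a coordinate hyperplane, or lies in a facet of $\Theta$ and contains a strictly positive point. By the claim, each facet inequality has at most one negative coefficient. Such inequalities are preserved by coordinatewise minima (compare [4]). So the piece has a *least element*, which minimizes all $|\theta_B|$ on it simultaneously.

Suppose that two pieces intersect, and that their orthants differ only in coordinate $B$. Their common points have $\theta_B=0$. So both least elements have $\theta_B=0$, lie in both pieces, and therefore coincide. Any two pieces are linked by a chain of such pairs, since a generic segment between them crosses one coordinate hyperplane at a time. Hence a single point of $\Theta$ minimizes every $|\theta_B|$ over $\Theta$. Each of these minima is zero, so $0\in\Theta$.

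*Decidability.* Blocks, facets, and injectivity are computed by rational linear algebra. On a rational segment $x_j+tv_j$ with integer direction, the maximizer of $H$ is an endpoint or solves $\prod_{h:\,v_{j,h}\neq0}(x_{j,h}+tv_{j,h})^{v_{j,h}}=1$. So it is a computable algebraic point. For wide blocks, the last part of (C1) amounts to $\beta=\rho\alpha$ and $\zeta=\rho\xi$. The first equation is rational. The second compares rational combinations of logarithms of rationals, and is decided by clearing denominators and exponentiating. Finally, (C2) consists of finitely many linear feasibility questions over the real algebraic numbers. $\square$

**Proof of Corollary 3.4.** Every row is a wide block, so (C1) holds trivially. Condition (C2) says that every facet constrains only one row. $\square$

## APPENDIX B: PROOFS FOR SECTION 4

We use two elementary estimates. First, $\eta(t)+t^2/2$ is concave on $[0,1]$. So if $q$ is $w$-optimal in a convex set that contains $r$, then
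$$F_w(r)\le F_w(q)-\tfrac12\sum_uw_u\|r_u-q_u\|_2^2.\tag{2}$$
Second, for $s,t\in[0,1]$ and $0<\gamma\le1$ with $|s-t|\le\gamma$,
$$|\eta(s)-\eta(t)|\le\gamma\log(e/\gamma).\tag{3}$$

**Lemma B.1** *Let $T=\{q\in\mathbb R^N\mid Aq\le c\}$ be a nonempty set of tables with rows in $\Delta_d$. Let $A$ be an integer matrix whose minors have absolute value at most $\kappa$, where $\kappa\ge1$. Let $q$ be $w$-optimal and $q'$ be $w'$-optimal in $T$, where $\|w-w'\|\le\delta$ and $0<\delta\le1$. Then*
$$\sum_uw_u\|q_u-q'_u\|\le2Nd\kappa\,\delta\log(e/\delta).$$

**Proof.** Put $v=q'-q$. Consider the cone of all $g$ such that each entry of $(g,Ag)$ is zero or has the sign of the same entry of $(v,Av)$. This cone is pointed and contains $v$. By Cramer's rule, each extreme ray has an integer generator with entries of absolute value at most $\kappa$. By Carathéodory's theorem, $v$ is a sum of at most $N$ nonzero vectors on extreme rays.

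Fix one summand $g$, and let $\gamma=\|g\|_\infty$. Every nonzero entry of $g$ has absolute value at least $\gamma/\kappa$. Both $g$ and $v-g$ lie in the cone. So each entry of $(g,Ag)$ lies between 0 and the same entry of $(v,Av)$. In particular, $\gamma\le1$, and both $q+g$ and $q'-g$ belong to $T$.

In each coordinate, $q+g$ and $q'-g$ lie between $q$ and $q'$ and have the same sum as they do. Concavity of $\eta$ and (2) thus give
$$F_w(q')-F_w(q'-g)\le F_w(q+g)-F_w(q)\le-\frac{\gamma}{2\kappa}\sum_uw_u\|g_u\|.$$
On the other hand, $F_{w'}(q')-F_{w'}(q'-g)\ge0$. Subtracting and using (3), we obtain
$$\frac{\gamma}{2\kappa}\sum_uw_u\|g_u\|\le\sum_u(w'_u-w_u)\bigl(H(q'_u)-H(q'_u-g_u)\bigr)\le\delta d\gamma\log(e/\gamma).$$
If $\gamma\ge\delta$, this yields $\sum_uw_u\|g_u\|\le2d\kappa\,\delta\log(e/\delta)$. If $\gamma<\delta$, the same bound follows from $\|g_u\|\le d\gamma$. Adding over the summands proves the lemma. $\square$

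**Proof of Theorem 4.1.** We use the following standard consequence of the ellipsoid method. Given a rational polytope $T$ of tables, a rational $w$, and a rational $\varepsilon>0$, one can find a rational $\tilde q\in T$ with $F_w(\tilde q)\ge\max_TF_w-\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.

This is weak convex minimization over a convex body with known inner and outer balls [6, Theorem 4.3.13], applied in the affine hull of $T$. To have an objective that is defined everywhere and Lipschitz near $T$, replace $\eta$ below a small threshold by its tangent. This changes $\eta$ on $[0,1]$ by at most the threshold. To make the output exactly feasible, contract it slightly towards the center of the inner ball.

Clear the denominators in the inequalities of each $K_i$. Let $C$ bound the constants $2Nd\kappa$ of Lemma B.1 for all $i$. By Hadamard's inequality, we can take $\log C$ polynomial in the size. Choose a polynomially bounded integer $m$ with
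$$2^{-m}\bigl((C+4)(m+1)\bigr)^n\le2^{-b},$$
and put $\tau=2^{-m}$.

Let $Q_i$ be the product of the first $i$ computed tables. At step $i$, ask the oracle for the parent distribution under $Q_{i-1}$. Round it, with error at most $\tau$, to a distribution $w'$ whose entries have $O(m+\log N)$ bits. Then compute $\tilde q^i\in K_i$ whose $F_{w'}$-value is within $\tau^2/(2d_i)$ of the maximum. Because of the rounding, one polynomial bounds the input length of all these optimizations. So the total time is polynomial.

For the error, put $\delta_i=\tau+\|Q_i-Pr_i\|$, and assume inductively that $\delta_{i-1}\le1$. Let $w$ be the parent distribution under $Pr_{i-1}$, so that $\|w-w'\|\le\delta_{i-1}$. Let $q$ and $q'$ be optimal for $w$ and $w'$, respectively. Theorem 3.1 and the triangle inequality give
$$\|Q_i-Pr_i\|\le\|Q_{i-1}-Pr_{i-1}\|+\sum_uw_u\|q_u-\tilde q^i_u\|.\tag{4}$$
By (2) and the Cauchy–Schwarz inequality, $\sum_uw'_u\|q'_u-\tilde q^i_u\|\le\tau$. Replacing $w'$ by $w$ adds at most $2\delta_{i-1}$. Together with Lemma B.1 and $\delta_{i-1}\ge\tau$, this gives
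$$\delta_i\le4\delta_{i-1}+C\delta_{i-1}\log(e/\delta_{i-1})\le(C+4)(m+1)\,\delta_{i-1}.$$
Since $\delta_0=\tau$, the choice of $m$ yields $\delta_i\le2^{-b}$ for all $i$.

If the $K_i$ are meet-closed, then $q^\star(K_i)$ is optimal for all weights. So we optimize with uniform weights and need no oracle. By (2), polynomial precision puts every row within $2^{-b}/n$ of the corresponding row of $q^\star(K_i)$. The error bound then follows from (4). $\square$

For the lower bound, we first strengthen Lemma A.1.

**Lemma B.2** *In the setting of Lemma A.1, there are positive rational distributions $w^0,w^1$, a row $j$, a value $h$, and a constant $c>0$ such that*
$$f(p)=q\bigl((1-p)w^0+pw^1\bigr)_{j,h}$$
*satisfies $f(p)-f(p')\ge c\,(p-p')$ for all $0\le p'\le p\le1$.*

**Proof.** By Lemma A.1, choose $w^0,w^1,j,h$ with $f(0)\ne f(1)$. The weights $w(p)=(1-p)w^0+pw^1$ are positive on an open interval $I\supset[0,1]$. By uniqueness of the optimum, $f$ is continuous.

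For each nonempty face $\Phi$ of $K_R$, including $K_R$ itself, let $q^\Phi(p)$ maximize $F_{w(p)}$ over $\operatorname{aff}(\Phi)\cap\Delta_d^k$. Every entry that is not identically zero on $\Phi$ is positive at $q^\Phi(p)$. Otherwise, moving towards a relative interior point of $\Phi$ would increase the objective, since $\eta'(0+)=\infty$. So $q^\Phi(p)$ is a critical point, within $\operatorname{aff}(\Phi)$, of an analytic function with negative definite Hessian. By the implicit function theorem, $q^\Phi$ is analytic on $I$.

If $q(w(p))$ lies in the relative interior of $\Phi$, then it equals $q^\Phi(p)$ by concavity. So at every point, $f$ agrees with one of finitely many functions that are analytic on $I$. Distinct ones agree at only finitely many points of $[0,1]$. Between these points, the continuous function $f$ follows a single one of them.

Since $f$ is not constant, there is a nondegenerate closed interval with rational endpoints on which $f$ is analytic and $f'$ has no zero. Replace $w^0$ and $w^1$ by the weights at its endpoints, ordered so that $f$ increases. $\square$

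**Proof of Theorem 4.3.** Fix the data of Lemma B.2. Put $\alpha=\min(w^0_j,w^1_j)$ and $\gamma=\alpha c$. We build the network by appending variables. By Theorem 3.1, appending a variable multiplies the current model by an optimal table and leaves the earlier marginal unchanged. Fair coins and Boolean gates are given by precise tables. The *bias* of a binary variable $E$ is $\beta(E)=2Pr(E=1)-1$.

*Step 1: reading a probability.* Let $E$ be a binary variable with $Pr(E=1)=p$. A *sensor* on $E$ consists of three new variables:

- $W$ has $k$ values and the parent $E$. Its row for $E=e$ is $w^e$.
- $X$ has $d$ values, the parent $W$, and the set of tables $K_R$.
- $Y$ is binary with parents $E,W,X$. It equals 1 with probability $\alpha/w^e_j$ if $(E,W,X)=(e,j,h)$. It equals 0 if $(W,X)\ne(j,h)$.

The distribution of $W$ is $(1-p)w^0+pw^1$. So the table selected for $X$ has the entry $f(p)$ in position $(j,h)$. Given any instantiation of the variables before the sensor, with $E=e$, the probability of $Y=1$ is
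$$w^e_j\cdot f(p)\cdot\alpha/w^e_j=\alpha f(p).$$
Thus $Y$ is independent of all variables before the sensor, including $E$.

*Step 2: independent copies.* Append a sensor on $E$ and a sensor on its negation, with outputs $Y$ and $Y'$. Then append a binary variable $Z$ with $Pr(Z=1\mid Y,Y')=(1+Y-Y')/2$. We call $Z$ a *weak copy* of $E$. It is independent of all variables before the two sensors, and
$$\beta(Z)=\alpha\bigl(f(p)-f(1-p)\bigr).$$
So $\beta(Z)$ has the sign of $\beta(E)$, and $|\beta(Z)|\ge\gamma|\beta(E)|$. Repeating the construction gives independent, identically distributed weak copies.

*Step 3: amplification.* The majority of three independent bits of bias $\beta$ has bias $\mu(\beta)=(3\beta-\beta^3)/2$. The function $\mu$ is odd and increasing on $[-1,1]$, and $\mu(\beta)\ge\min(\frac12,\frac{11}8\beta)$ on $[0,1]$.

Fix $r\ge1$ with $(11/8)^r\gamma\ge2$. Feed $3^r$ weak copies of $E$ into a ternary tree of majority gates. This stage has constant size. The bias of its output has the sign of $\beta(E)$ and absolute value at least $\min(\frac12,2|\beta(E)|)$.

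If $|\beta(E)|\ge2^{-N}$, then $N$ consecutive stages give absolute bias at least $\frac12$. Take an odd number $M$ of weak copies of the last output, and compute their majority by a Boolean circuit of fan-in two. By Hoeffding's inequality, the result indicates the sign of $\beta(E)$ with error probability at most $\exp(-M\gamma^2/8)$. So error $2^{-s'}$ is achieved with size polynomial in $N$ and $s'$.

*Step 4: simulating the oracle.* Since $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$, membership of $z$ in $\mathcal A$ is decided by a polynomial-time machine that makes $J$ queries to a PP language, where $J\ge1$ is polynomial in $|z|$. By the usual tie-free form of PP, we can construct a circuit that takes a query and $N\ge1$ random bits. It accepts with probability above $\frac12$ on positive queries and below $\frac12$ on negative ones. Its absolute bias is therefore at least $2^{1-N}$.

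Put $s'=s+N+1+\lceil\log_2J\rceil$. We construct variables $O_1,\dots,O_J$, each of which equals the corresponding true oracle answer except with probability $2^{-s'}$.

Given $O_1,\dots,O_{t-1}$, append gates that compute the $t$-th query from them and from $z$. Run the circuit on this query and $N$ new fair coins, and call its output $E_t$. The query is wrong with probability at most $J2^{-s'}\le2^{-N-1}$. So $\beta(E_t)$ has the correct sign and absolute value at least $2^{-N}$. Step 3 now provides $O_t$.

Finally, let $O$ be the decision of the machine, computed from $z$ and $O_1,\dots,O_J$. It is wrong with probability at most $J2^{-s'}\le2^{-s}$. The network has polynomial size. It uses only constants, coins, gates, and the fixed specifications of Steps 1 and 2. $\square$

**Proof of Corollary 4.4.** Part (a) follows from Theorem 4.1. In (b), the upper bounds follow from Corollary 4.2, with $b=4$ and one further marginal computation for the promise problem. Hardness of the promise problem is Theorem 4.3 with $s=2$.

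It remains to treat SEQ-ME with fixed $b$. Take the network of Theorem 4.3 with $s=2$, and append one more sensor $(W,X,Y)$ on $O$. The selected entry $f(p)$ is at least $f(\frac34)$ if $z\in\mathcal A$, and at most $f(\frac14)$ otherwise. These two constants differ by at least $c/2$.

Let $Q$ solve SEQ-ME, with table $\tilde q$ for $X$. Comparing the probabilities of the events $W=j$ and $(W,X)=(j,h)$ under $Q$ and under the model gives
$$Pr(W=j)\,|\tilde q_{j,h}-f(p)|\le2\cdot2^{-b}.$$
Here $Pr(W=j)\ge\alpha$. Fix $b$ with $2^{-b}\le\alpha c/16$. Then $|\tilde q_{j,h}-f(p)|\le c/8$, so comparing $\tilde q_{j,h}$ with a fixed rational threshold decides whether $z\in\mathcal A$. In particular, every bit of a #P function can be computed in this way. $\square$
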